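\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\mathop{\mathrm{Re}}}

\title{A Short Derivation of the Eigenvalue Distribution\\
in the Non-Hermitian Anderson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goldsheid and Khoruzhenko on the limit distribution of eigenvalues in the one-dimensional Hatano--Nelson model with periodic boundary conditions. The assumptions are theirs: real stationary ergodic coefficients, hopping elements of one sign, and finite logarithmic moments. By following the phase of the characteristic polynomial along a vertical line, we count the eigenvalues to the right of that line with an error of at most one. This count gives both the density on the eigenvalue curves and the real component of the distribution. Neither products of random matrices nor convergence theorems of potential theory are needed.
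\end{abstract}

{\bf 1}. Hatano and Nelson \cite{HN} observed numerically that the eigenvalues of a disordered ring with asymmetric hopping gather on curves in the complex plane. Goldsheid and Khoruzhenko \cite{GK1} identified these curves and the limit distribution of the eigenvalues, and gave full proofs in \cite{GK2}. There the eigenvalues are located by uniform estimates on products of transfer matrices and on their spectral radii. Their distribution is found by a separate argument: one estimates a perturbation determinant, passes from potentials to measures in the manner of Widom \cite{W}, and computes the Laplacian of the limit potential. The same authors later found a much simpler treatment of the non-real eigenvalues in the model with constant hopping \cite{GK3}. That is the work closest to ours.\footnote{We have not rechecked the full text of \cite{GK3}. Our account of it rests on its abstract, on the summary in \cite{GS}, and on our recollection of its method.}

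In this note we obtain the whole theorem, with random hopping and with the real component included, from one elementary inequality, Eq.~(\ref{count}) below. The eigenvalues solve an equation $P(z)=T$, where $T>0$ and the polynomial $P$ has only real zeros. As $z$ rises along a vertical line, $|P(z)|$ increases, so the dominant term in $P-T$ changes at most once. The phase of $P-T$ can therefore be followed along the entire line with a bounded error, and this phase counts the eigenvalues on either side of the line.

Several ingredients are borrowed. For constant hopping, the equation $P(z)=T$ appears in Brouwer, Silvestrov and Beenakker \cite{BSB}, and its separation into modulus and phase underlies \cite{GK3}. Feinberg and Zee \cite{FZ} compared the two terms of such an equation for one-way hopping. The monotonicity along vertical lines is used in \cite{GK1} to describe the curves, and a determinant bound on logarithmic tails is used in \cite{GK4}. Counting zeros in a half-plane by a phase increment is the classical device behind the Routh--Hurwitz criterion. What appears to be new is the inequality (\ref{count}) and the derivation of the theorem from it.

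For $n\ge3$, let $\mathcal H$ be the $n\times n$ matrix of the eigenvalue problem
\begin{equation}\label{model}
\begin{gathered}
-e^{\xi_{k-1}}\psi_{k-1}-e^{\eta_k}\psi_{k+1}+q_k\psi_k=z\psi_k,\qquad 1\le k\le n,\\
\psi_0=\psi_n,\qquad \psi_{n+1}=\psi_1 .
\end{gathered}
\end{equation}
We assume that the real vectors $(q_k,\xi_k,\eta_k)$ form a stationary ergodic sequence and that $\log(1+|q_0|)$, $\xi_0$ and $\eta_0$ are integrable. Expectation is written $\langle\cdot\rangle$. These are the hypotheses of \cite{GK1}, where ergodicity is implicit, and of \cite{GK2}, where it is explicit.

\medskip

{\bf 2}. The answer is expressed through a Hermitian reference problem. Put $c_k=e^{(\xi_k+\eta_k)/2}$, and let $H$ be the symmetric tridiagonal matrix with diagonal $q_1,\dots,q_n$ and off-diagonal entries $-c_1,\dots,-c_{n-1}$. We quote one classical fact about it \cite{CL,PF}: there is a continuous non-random distribution function $N$, the integrated density of states, such that with probability one the normalised eigenvalue counting measure of $H$ converges weakly to $dN$. Set
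\[
\Phi(z)=\int\log|z-\lambda|\,dN(\lambda),\qquad
a=\max(\langle\xi_0\rangle,\langle\eta_0\rangle),\qquad
\mathcal L=\{z\notin\mathbb R:\ \Phi(z)=a\}.
\]
We will see that $\int\log(1+\lambda^2)\,dN<\infty$, so $\Phi$ is finite off the real axis. The function $\Phi(x+iy)$ is even in $y$, and increases continuously and strictly from $\Phi(x)$ to $+\infty$ as $y$ runs over $[0,\infty)$. Define
\begin{equation}\label{Y}
Y(x)=\inf\{y>0:\ \Phi(x+iy)>a\}.
\end{equation}
Then $Y(x)=0$ exactly when $\Phi(x)\ge a$, and $\mathcal L$ consists of the points $x\pm iY(x)$ with $Y(x)>0$. In particular, $\mathcal L$ has zero area.

Let $z_j=x_j+iy_j$ be the eigenvalues of $\mathcal H$, counted with multiplicity. Let $\nu_n$ be the measure giving mass $1/n$ to each of them, and let $F_n(z)=n^{-1}\log|\det(\mathcal H-z)|$ be its potential.

\medskip\noindent
{\bf Theorem} (Goldsheid and Khoruzhenko). {\it Under the assumptions of Section~1, the following statements hold with probability one.

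\smallskip\noindent
{\rm(A)} For every $z\notin\mathbb R\cup\mathcal L$, $\ F_n(z)\to F(z):=\max(a,\Phi(z))$.

\smallskip\noindent
{\rm(B)} The function $Y$ is continuous, tends to zero at $\pm\infty$, and $\max_j\big||y_j|-Y(x_j)\big|\to0$.

\smallskip\noindent
{\rm(C)} The measures $\nu_n$ converge weakly to the probability measure $\nu$ given by
\begin{equation}\label{nu}
\int f\,d\nu=\int_{\{\lambda\in\mathbb R:\,\Phi(\lambda)\ge a\}}f\,dN+\int_{\mathcal L}f\rho\,ds,
\qquad
\rho(z)=\frac1{2\pi}\left|\int\frac{dN(\lambda)}{\lambda-z}\right|,
\end{equation}
where $ds$ is arc length. Moreover, $\nu=\frac1{2\pi}\Delta F$ in the sense of distributions.}

\medskip

By (B), a compact set that misses $\Gamma=\{x+iy:|y|=Y(x)\}$ contains no eigenvalues when $n$ is large. Thus the eigenvalues leave the interior of the contours formed by $\mathcal L$, including the part of the real axis inside them.

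From now on we fix a realisation for which the counting measures of $H$ converge, and for which the ergodic theorem holds for $\xi_k$, for $\eta_k$, and for the summands in (\ref{had}) below with $R=1,2,\dots$. In particular, $\eta_n/n\to0$.

We first rewrite the characteristic polynomial. Let $J$ be the Hermitian matrix obtained from $H$ by placing $i\kappa$ and $-i\kappa$ in the corners $(1,n)$ and $(n,1)$, where $\kappa=e^{(\xi_0+\eta_n)/2}$. Then
\begin{equation}\label{id}
\det(\mathcal H-z)=P_n(z)-T_n,
\end{equation}
where
\[
P_n(z)=\det(J-z),\qquad T_n=e^{\xi_0+\dots+\xi_{n-1}}+e^{\eta_1+\dots+\eta_n}.
\]
To see this, expand both determinants over permutations. The only permutations that contribute are the products of disjoint transpositions of neighbours on the ring, and the two rotations of the ring by one step. Terms of the first kind involve only the diagonal entries and the products of opposite off-diagonal entries, and these are the same for $\mathcal H$ and $J$. The two rotations contribute $-T_n$ for $\mathcal H$, and they cancel each other for $J$.

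Let $\mu_n$ be the normalised eigenvalue counting measure of $J$. Since $J-H$ has rank two, the distribution functions of the eigenvalues of $J$ and $H$ differ by at most $2/n$. Hence $\mu_n\to dN$ weakly. We claim that
\begin{equation}\label{lim}
a_n:=\frac1n\log T_n\to a,\qquad
\Phi_n(z):=\frac1n\log|P_n(z)|\to\Phi(z)\quad\text{for all }z\notin\mathbb R .
\end{equation}
The first limit follows from the ergodic theorem. Since $\Phi_n(z)=\int\log|z-\lambda|\,d\mu_n(\lambda)$, the second requires only a bound on the tails. Put $\ell_R(\lambda)=\log(1+\lambda^2/R^2)$. For $R\ge1$, Hadamard's inequality applied to the rows of $J-iR$ gives
\begin{equation}\label{had}
\int\ell_R\,d\mu_n\le\frac1n\sum_{k=1}^n\log\Big(1+\frac{q_k^2+c_{k-1}^2+c_k^2}{R^2}\Big)+\frac2n\log(1+\kappa^2).
\end{equation}
The summands are integrable and the last term tends to zero. So the right-hand side tends to the mean $\varepsilon_R$ of one summand, and $\varepsilon_R\to0$ as $R\to\infty$ by dominated convergence. As $\ell_R$ is continuous and non-negative, we also have $\int\ell_R\,dN\le\varepsilon_R$. For non-real $z$, the function $\log|z-\lambda|-\frac12\ell_R(\lambda)$ is bounded and continuous in $\lambda$. Therefore $\limsup_n|\Phi_n(z)-\Phi(z)|\le\varepsilon_R/2$ for every integer $R\ge1$, which proves (\ref{lim}).

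Statement (A) follows at once. For non-real $z$, the two terms in (\ref{id}) have moduli $e^{n\Phi(z)+o(n)}$ and $e^{na+o(n)}$. If $\Phi(z)\ne a$, one is exponentially larger than the other.

\medskip

{\bf 3}. We now locate and count the eigenvalues. Define $Y_n$ by (\ref{Y}), with $\Phi_n$ and $a_n$ in place of $\Phi$ and $a$. The zeros of $P_n$ are real, so $|P_n(x+iy)|$ is strictly increasing in $|y|$. Every eigenvalue satisfies $|P_n(z_j)|=T_n$, and hence
\begin{equation}\label{graph}
|y_j|=Y_n(x_j),\qquad j=1,\dots,n .
\end{equation}
For $z$ in the closed upper half-plane, with $\arg$ taking values in $[0,\pi]$, put
\[
\Theta_n(z)=\frac1\pi\int\arg(z-\lambda)\,d\mu_n(\lambda),\qquad
\Theta(z)=\frac1\pi\int\arg(z-\lambda)\,dN(\lambda).
\]
The first function is used only where $P_n(z)\neq0$. The main step is the following inequality: {\it if $x$ is not one of the $x_j$, and $K$ is the number of indices $j$ with $x_j>x$, then}
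\begin{equation}\label{count}
\big|K-n\,\Theta_n\big(x+iY_n(x)\big)\big|\le1 .
\end{equation}

To prove it, let $z$ rise vertically from $x$ to $x+i\infty$. We compute in two ways the increment of a continuous branch of $\arg Q(z)$, where $Q=P_n-T_n=\prod_j(z_j-z)$ has real coefficients.

A real zero of $Q$ contributes $\pi/2$ if it lies to the left of the line, and $-\pi/2$ if it lies to the right. A conjugate pair contributes twice as much. The increment is therefore $n\pi/2-\pi K$.

Now split the path at $\zeta=x+iY_n(x)$. On the lower part, if there is one, $|P_n|\le T_n$. Thus $Q$ starts on the negative axis and stays in the closed left half-plane without vanishing, so its argument changes by at most $\pi/2$. On the upper part $|P_n|\ge T_n$, and we write $Q=P_n\cdot(1-T_n/P_n)$. The second factor stays in the closed right half-plane without vanishing and tends to $1$, so its argument also changes by at most $\pi/2$. The argument of $P_n$ changes by exactly $n\pi/2-n\pi\Theta_n(\zeta)$. Comparing the two computations gives (\ref{count}).

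\smallskip

Next we let $n\to\infty$ in (\ref{graph}). Suppose that $t_n\to x\in[-\infty,\infty]$, and set $Y(\pm\infty)=0$ and $\Phi(\pm\infty+iy)=+\infty$. For each $y>0$,
\[
\Phi_n(t_n+iy)\to\Phi(x+iy).
\]
For finite $x$ this follows from (\ref{lim}) and the bound $|\partial_x\Phi_n|\le1/y$. For infinite $x$ it holds because $\log|t_n+iy-\lambda|$ is at least $\log y$ everywhere, and tends to $+\infty$ uniformly on a fixed interval that carries half the mass of every $\mu_n$.

By monotonicity in $y$, it follows that eventually $Y_n(t_n)\le y$ if $y>Y(x)$, and $Y_n(t_n)\ge y$ if $0<y<Y(x)$. Hence $Y_n(t_n)\to Y(x)$. The same reasoning applies along subsequences, and with $\Phi,a$ in place of $\Phi_n,a_n$ it gives $Y(t_n)\to Y(x)$. Since $[-\infty,\infty]$ is compact, $Y$ is continuous on it and $Y_n\to Y$ uniformly. Together with (\ref{graph}), this proves (B).

\smallskip

We do the same in (\ref{count}). If $\zeta_n\to\zeta$ in the closed upper half-plane, the bounded functions $\arg(\zeta_n-\lambda)$ converge to $\arg(\zeta-\lambda)$, uniformly in $\lambda$ outside any neighbourhood of $\re\zeta$. Since $\mu_n\to dN$ and $dN$ has no atoms, $\Theta_n(\zeta_n)\to\Theta(\zeta)$ and $\Theta(\zeta_n)\to\Theta(\zeta)$. Thus, for all $x$ outside a countable set,
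\begin{equation}\label{M}
\nu_n\{\re z>x\}\to M(x):=\Theta\big(x+iY(x)\big).
\end{equation}
The function $M$ is continuous. As $Y$ is bounded, $M(-\infty)=1$ and $M(+\infty)=0$. So the distributions $\sigma_n$ of the real parts $x_j$ converge weakly to the probability measure $\sigma=-dM$.

The spectrum of $\mathcal H$ is symmetric about the real axis. By (\ref{graph}) and the uniform convergence of $Y_n$, every bounded uniformly continuous $f$ satisfies
\[
\int f\,d\nu_n=\frac12\sum_\pm\int f\big(x\pm iY_n(x)\big)\,d\sigma_n(x)
\ \longrightarrow\
\frac12\sum_\pm\int f\big(x\pm iY(x)\big)\,d\sigma(x).
\]
Hence $\nu_n$ converges weakly to the measure $\nu$ obtained by lifting half of $\sigma$ to each of the graphs $y=\pm Y(x)$.

\smallskip

It remains to read off (\ref{nu}). The open set $\{Y>0\}$ is a union of disjoint intervals $I_k$. On each of them $Y$ is smooth by the implicit function theorem, since $\partial_y\Phi>0$. The function $\Phi+i\pi\Theta=\int\log(z-\lambda)\,dN(\lambda)$ is analytic in the upper half-plane, and its derivative has modulus $2\pi\rho$. Its real part is constant along $\mathcal L$. Therefore $d\sigma=|d\Theta|=2\rho\,ds$ along the upper arc over $I_k$, and each of the two arcs receives $\rho\,ds$.

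On the closed set $C=\{Y=0\}=\{x:\Phi(x)\ge a\}$, and at $\pm\infty$, we have $M(x)=\Theta(x)=1-N(x)$. So $\sigma$ and $dN$ give equal masses to every $I_k$, and to every half-line $(-\infty,x]$ with $x\in C$. By subtraction they give equal masses to the sets $C\cap(-\infty,x]$, and hence they coincide on $C$. This proves (\ref{nu}).

Finally, take $z,z_0\notin\mathbb R\cup\mathcal L$. The function $w\mapsto\log|(z-w)/(z_0-w)|$ is bounded and continuous outside small discs around $z$ and $z_0$. By (B), these discs contain no eigenvalues for large $n$. Its integral against $\nu_n$ is $F_n(z)-F_n(z_0)$, so (A) and weak convergence give
\[
F(z)-F(z_0)=\int\log\left|\frac{z-w}{z_0-w}\right|d\nu(w).
\]
For fixed $z_0$ this holds for almost every $z$. Taking the distributional Laplacian in $z$ yields $\Delta F=2\pi\nu$, which completes the proof of (C). \hfill$\square$

\medskip

{\bf 4}. We close by relating the theorem to the other descriptions of the spectrum in \cite{GK1}. Let $\gamma\ge0$ be the Lyapunov exponent of the reference problem. The Thouless formula \cite{CL,PF}, which was not needed above, states that $\Phi=\gamma+\frac12\langle\xi_0+\eta_0\rangle$. It turns the equation of $\mathcal L$ into
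\[
\gamma(z)=\tfrac12|\langle\xi_0\rangle-\langle\eta_0\rangle| .
\]
In particular, if $\langle\xi_0\rangle=\langle\eta_0\rangle$, then $Y\equiv0$ and $\nu=dN$.

The limit spectrum, that is, the support of $\nu$, is $\overline{\mathcal L}\cup(\Sigma\setminus\bigcup_kI_k)$, where $\Sigma$ is the support of $dN$. Indeed, $\rho>0$ on $\mathcal L$, and a point of $C$ either belongs to $\overline{\mathcal L}$ or has a neighbourhood in which $\nu=dN$. No independence of the coefficients, and no continuity of $\gamma$ on the real axis, is needed for this.

In \cite{GK2} the real solutions of $\Phi=a$ are regarded as part of the curve. We have assigned them to the real component in (\ref{nu}), because they may carry mass. For $q_k=\xi_k=\eta_k=0$, for example, $\Phi=a$ on the whole of $\Sigma=[-2,2]$.

Formula (\ref{M}) is convenient in examples. Let $\eta_k=-\xi_k=g>0$, and let the $q_k$ be independent centred Cauchy variables of width $b$. Then $dN$ is the convolution of their law with the arcsine law on $[-2,2]$ (see \cite{PF}), so $z+ib=2\cosh(\Phi+i\pi\Theta)$ in the upper half-plane. Putting $\Phi=g$, we find that wherever $Y(x)>0$,
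\[
x=2\cosh g\,\cos\pi M(x),\qquad Y(x)=2\sinh g\,\sin\pi M(x)-b .
\]
These are the arcs computed in \cite{GK1}. Between the branching points, the distribution of the real parts does not depend on $b$.

We have not considered the side remarks of \cite{GK1} on other boundary conditions and on the $n^{-1/2}$ rate of approach to $\mathcal L$ for independent coefficients. Nor does the theorem decide whether the eigenvalues close to $C$ are exactly real at finite $n$. For that finer question, with constant hopping and independent identically distributed $q_k$, see Goldsheid and Sodin \cite{GS}.

\end{document}
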